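# Optimal Memory for Inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched samplers for topic models replace the table of word–topic counts with a smaller summary, but their guarantees apply only as the summary becomes exact. We determine how much memory inference requires. Given $D$ documents over a vocabulary of size $V$, finding the topics of $m$ prescribed words takes $m+V\sqrt{m/D}$ bits, up to polylogarithmic factors. A one-pass algorithm attains this bound for every topic matrix with polylogarithmic condition number, once $D\ge V^{1+\delta}$. Conversely, on this class of matrices, the product of passes and memory must be at least this large for any algorithm, even one that stores unlimited state with each document. The lower bound rests on a one-sided principle: a computation with little memory can certify that words share a topic, but it cannot certify that they do not.

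## 1 Introduction

Much work on scalable Bayesian inference is concerned with the size of the data. In models of text, the size of the parameters is a second obstacle. The standard example is latent Dirichlet allocation (LDA) (Blei et al., 2003), which generates $D$ documents of $L$ tokens each:

$$
\begin{aligned}
\theta_d&\sim \mathrm{Dirichlet}(\alpha) && d\in[D]\\
z_{di}&\sim \mathrm{Categorical}(\theta_d) && i\in[L]\\
x_{di}&\sim \mathrm{Categorical}(\Phi_{z_{di}}) && i\in[L].
\end{aligned}
$$

Here $\alpha$ is a known scalar, and the rows of the unknown $K\times V$ matrix $\Phi$ are the topics. A sampler for this model sweeps repeatedly through the documents while carrying a $K\times V$ table of counts.

Tassarotti, Tristan and Wick (2018) replaced this table with count-min sketches and approximate counters. They proved that, for a fixed data set, the sketched equilibrium converges to the exact one as the hash range tends to infinity and the counter base tends to one. In that limit no memory is saved. The underlying question therefore remains: how small can the state carried between documents be, if inference is to stay accurate?

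A natural guess is that the whole table is needed even to label one document, because the topics of a word are defined only through the other words with which it occurs. Work on graphs suggests otherwise. Collisions between about $\sqrt V$ random walks reveal cluster structure (Goldreich and Ron, 2000), and they give access to inner products of spectral embeddings (Gluch et al., 2021; Shen et al., 2026). Those algorithms query a stored graph, although walks can also be simulated in random streams (Kallaugher et al., 2022). We combine the collision idea with the method of moments of Anandkumar et al. (2012, 2014).

The harder task is to rule out better algorithms, because a sampler reads the same data many times. For one pass, hypercontractivity gives lower bounds for related planted problems (Gavinsky et al., 2007; Kapralov et al., 2015; Garg et al., 2020). For many passes, Garg et al. (2026) treat other planted structures. The closest result is due to Fei, Minzer and Wang (2025, 2026), who show that passes times memory must be $\Omega(\sqrt n)$ for approximating constraint satisfaction problems on $n$ variables. Their instances have $O(n)$ constraints, divided among a constant number of players, and the answer is one bit. We need the correct dependence on the amount of data, from $V$ to $V^2$ documents, and on the number of answers.

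In this paper we prove matching bounds throughout that range. Like Fei et al., and Göös et al. (2017) before them, we split events into a structured part and a pseudorandom part. Our splitting acts directly on branching programs, where transitions of unusually high conditional probability are a known obstacle (Lyu et al., 2023). We handle them using hidden marks, in the manner of the random-cluster representation (Fortuin and Kasteleyn, 1972), and finish with a positivity argument of the kind used by Griffiths (1967).

**Contribution**

1. We give a one-pass algorithm that finds the topics of $m$ prescribed words using about $m+V\sqrt{m/D}$ bits, with no assumption of anchor words or uniform word frequencies (§3).
2. We prove that an algorithm with $T$ passes and $s$ bits needs $Ts\gtrsim m+V\sqrt{m/D}$, for all $D\ge V$ (§4). The bound loses a factor $(V^{\sqrt\gamma}\ln V)^{O(1)}$, where $\gamma$ measures how distinct the topics are. This factor is polylogarithmic when $\gamma=1/\ln^2V$.
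3. We apply these results to sketched samplers and to posterior sampling for a single document (§4.4).

## 2 Inference with Bounded Memory

### 2.1 The task: topic profiles

The *frequency* of a word $v$ is $f_v=\frac1K\sum_k\Phi_{kv}$, and words of frequency zero are ignored. Its *profile* is the probability vector $p_v(k)=\Phi_{kv}/(Kf_v)$. Profiles are all that is needed to label a document, since

$$\Pr(z\mid x,\Phi)\ \propto\ \Pr(z)\prod_i p_{x_i}(z_i).\tag{1}$$

Define
$$G=K\sum_v f_v\,p_vp_v^\top,\qquad A=K\,\mathbb E[\theta\theta^\top]=\frac{I+\alpha\mathbf 1\mathbf 1^\top}{K\alpha+1}.$$
Both matrices are symmetric and doubly stochastic, and $G$ is invertible exactly when the topics are linearly independent. We call $\Phi$ *$\gamma$-conditioned* if $\lambda_{\min}(G)\ge\gamma$.

In the *$(m,\gamma,\epsilon)$ profile problem*, an algorithm receives a set $W$ of $m$ words and then reads the documents. For every $\gamma$-conditioned $\Phi$, it must with probability $1-\epsilon$ output vectors $\hat p_v$ such that, after a single relabeling of the topics,
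$$\|\hat p_v-p_v\|_1\le\epsilon\quad\text{for all }v\in W\text{ with }f_v\ge\epsilon/V.$$
The exempted words have total frequency at most $\epsilon$.

### 2.2 The resource: shared memory

An algorithm makes $T$ passes over the documents, always in the same order, and carries $s$ bits from each document to the next. Its output is computed from its final state and its coins.

For the lower bound we allow unlimited computation and free access to random coins. The algorithm may also keep unlimited *notes* with each document, such as topic assignments, which it can read and rewrite whenever it visits that document. Our own algorithm uses no notes.

## 3 A One-Pass Sketch: Construction and Analysis

Let $L\ge3$ and $D>V$. Put
$$\kappa=\max\{2,K,\alpha,1/\alpha,1/\gamma,1/\epsilon\},\qquad \ell=\min\{D/V,\,V\},\qquad r=\lceil3\ln V/\ln\ell\rceil .$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, if $\ell\ge(\kappa^r\ln V)^C$, the $(m,\gamma,\epsilon)$ profile problem can be solved in one pass with*
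$$\big(m+V\sqrt{m/D}\big)\,(\kappa^r\ln V)^C\ \text{ bits.}$$

If $D\ge V^{1+\delta}$ for a fixed $\delta>0$, then $r$ is bounded. For polylogarithmic $\kappa$ and large $V$, the hypothesis then holds and the last factor is polylogarithmic.

By discarding documents we may assume $D=\ell V$. In this section $\tilde O$ hides a factor $(\kappa^r\ln V)^{O(1)}$, and "with high probability" means with probability $1-V^{-10}$. Two tolerances, $\zeta=\kappa^{-O(1)}$ and $\eta=\kappa^{-O(r)}$, are fixed at the end.

### 3.1 Step 1: growing word lists

Given $\theta$, a token equals $v$ with probability $Kf_v\langle\theta,p_v\rangle$. Hence
$$\Pr(x_1=u,\,x_2=v)=Kf_uf_v\,p_u^\top Ap_v,\qquad \mathbb E[p_{x_i}\mid\theta]=G\theta.\tag{2}$$
Given $x_1=u$, the law of $x_2$ is therefore at most $Kf$ pointwise, and $p_{x_2}$ has mean $GAp_u$.

A single word is too rare to be compared directly with another. We replace it by a long weighted list whose average profile is a fixed linear image of its own. For weights $w\ge0$ on words, write $\bar p(w)=\sum_uf_uw(u)p_u$. Let $N_0$ be a large constant times $K^2\eta^{-2}\ln V$.

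**Lemma 3.2.** *Let $f_v\ge\zeta/V$ and $N_0\le N\le V$. Using $\tilde O(N)$ bits and $D/2$ documents, one can construct weights $w$ on at most $N$ words such that, with high probability,*
$$\max w=\tilde O(V/N),\qquad \|\bar p(w)-(GA)^rp_v\|_1=O(2^rK\eta/\zeta).$$

*Proof.* We build lists of lengths $n_j=\min\{N,\lfloor\sqrt\ell\rfloor^j\}$ for $j=0,\dots,r$, starting from the list $(v)$. Then $n_1\ge N_0$ and $n_r=N$.

To weight list $j$, count its words among the first tokens of $O(V\eta^{-3}\ln V)$ fresh documents. Let $\hat f_u$ be the empirical frequency plus $\eta/V$. By the Chernoff bound, $\hat f_u=(1\pm\eta)(f_u+\eta/V)$. Set
$$w_j(u)=\frac{\text{multiplicity of $u$ in list $j$}}{n_j\hat f_u},\qquad e_j=\|\bar p(w_j)-(GA)^jp_v\|_1 .$$
Then $e_0=O(\eta/\zeta)$ and $\max w_0\le V/\eta$.

To build list $j+1$, accept each fresh document with probability $w_j(x_1)/\max w_j$, and append its second token. By (2), the appended words are i.i.d., their law is at most $Kf$, and their mean profile is $GA\bar p(w_j)/\|\bar p(w_j)\|_1$. This mean is within $2e_j$ of $(GA)^{j+1}p_v$. By the Hoeffding and Chernoff bounds, the following hold with high probability:

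- The average profile of the new list is within $\eta$ of its mean.
- The average of $(\eta/V)/(f_u+\eta/V)$ over the list, whose mean is at most $K\eta$, is at most $2K\eta$.
- Every word $u$ has multiplicity at most $2Kn_{j+1}f_u+O(\ln V)$.

The first two facts give $e_{j+1}\le2e_j+O(K\eta)$. The third gives $\max w_{j+1}=\tilde O(V/n_{j+1})$.

Our choice of $\eta$ keeps $e_j\le1/2$, so the acceptance probability is at least $1/(2\max w_j)$. A fixed block of $\tilde O(Vn_{j+1}/n_j)=\tilde O(V\sqrt\ell)$ documents therefore suffices for each round. By the hypothesis on $\ell$, all the rounds fit within $D/2$ documents. ∎

### 3.2 Step 2: counting collisions

Before Step 1, store the first three tokens of each of $J=\kappa^{O(1)}$ *calibration documents*. Their first tokens $u_1,\dots,u_J$ are the *references*. The *targets* are all $3J$ stored tokens together with the words of $W$.

Take $\zeta=\epsilon/(12J)$. With probability $1-\epsilon/4$, every stored token has frequency at least $\zeta/V$. We make no claim about rarer words of $W$, and they do not affect the other targets.

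Let $Y^2$ be $V^2/D$ times a sufficiently large power of $\kappa^r\ln V$. By hypothesis, $Y^2\le V$. Run Lemma 3.2 for all references and targets in parallel, on the same documents. Use lists of length $\max\{N_0,\lceil Y\sqrt m\rceil\}$ for references and $\max\{N_0,\lceil Y/\sqrt m\rceil\}$ for targets. This takes $\tilde O(m+V\sqrt{m/D})$ bits.

For reference weights $w$ and target weights $w'$, equation (2) gives
$$\mathbb E\big[w(x_1)w'(x_2)/K\big]=\bar p(w)^\top A\,\bar p(w').$$
The variable on the left is nonnegative, has mean $O(1)$, and is bounded by $\tilde O(V^2/Y^2)$. Its average over $D/4$ fresh documents is thus within $\eta$ of its mean with high probability. For each target $v$ we obtain a vector $y_v\in\mathbb R^J$ with
$$\|y_v-Mp_v\|\le 2^r\kappa^{O(1)}\eta,\qquad\text{where row $i$ of $M$ is }\ p_{u_i}^\top(AG)^rA(GA)^r.\tag{3}$$

### 3.3 Step 3: identifying the topics

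It remains to undo the unknown matrix $M$. We use the following form of the method of moments.

**Fact 3.3** (Anandkumar et al., 2014, Theorem 3.5, §4.3 and Theorem 5.1). *Let $H$ be a $K\times K$ matrix with singular values in $[1/\kappa,1]$. Let $X_1,X_2,X_3$ be conditionally independent given $\theta\sim\mathrm{Dirichlet}(\alpha)$, each with conditional mean $H\theta$. Suppose $\mathbb EX_1$, $\mathbb E[X_1\otimes X_2]$ and $\mathbb E[X_1\otimes X_2\otimes X_3]$ are known to within $\xi\le\kappa^{-c}$, for a suitable absolute constant $c$. Then whitening and the tensor power method recover the columns of $H$, up to order, to within $\kappa^{O(1)}\xi$, with probability $1-\epsilon/4$.*

*Proof of Theorem 3.1.* Fix a sufficiently small $\xi=\kappa^{-O(1)}$. The vectors $X_i=G^{-1/2}p_{x_i}$ have norm at most $\gamma^{-1/2}$ and conditional mean $G^{1/2}\theta$. By Chebyshev's inequality, we can choose $J=\kappa^{O(1)}$ so that, with probability $1-\epsilon/4$, two things hold. The three empirical moments of these vectors over the calibration documents are accurate to $\xi$, and $\hat G=\frac KJ\sum_ip_{u_i}p_{u_i}^\top$ is within $\xi$ of $G$.

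The matrix $M\hat GM^\top$ then has rank $K$, and its nonzero eigenvalues are at least $\kappa^{-O(r)}$. By (3), it is within $2^r\kappa^{O(1)}\eta$ of $\Sigma=\frac KJ\sum_iy_{u_i}y_{u_i}^\top$. From the top $K$ eigenpairs of $\Sigma$, form a $K\times J$ matrix $E$ with $E\Sigma E^\top=I$. For small enough $\eta=\kappa^{-O(r)}$, Weyl's inequality gives $\|E\|\le\kappa^{O(r)}$, and hence
$$\|(EM)\hat G(EM)^\top-I\|\le\xi,\qquad \|Ey_v-EMp_v\|\le\xi.$$
By the polar decomposition, $EMG^{1/2}$ is within $\kappa^{O(1)}\xi$ of an orthogonal matrix $\mathcal O$. So $Ey_v$ is within $\kappa^{O(1)}\xi$ of $\mathcal OG^{-1/2}p_v$.

The empirical moments of the vectors $Ey_{x_i}$ now meet the conditions of Fact 3.3 for $H=\mathcal OG^{1/2}$. It does not matter that $\mathcal O$ depends on the data, since rotation preserves the size of the sampling errors. We obtain an estimate $\hat H$ and output $\hat p_v=\hat H^\top Ey_v$.

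Since $H^\top\mathcal OG^{-1/2}=I$, the error after relabeling is $\kappa^{O(1)}\xi\le\epsilon$. The failure probabilities sum to less than $\epsilon$, and $\tilde O(1)$ bits of precision suffice throughout. ∎

## 4 Optimality for Many Passes

We now show that rereading the data cannot substantially improve on this algorithm. In this section $K\ge2$, $L\ge2$ and $\alpha$ are fixed, and constants may depend on them. We take $V$ sufficiently large and $\gamma$ at most a small constant $\gamma_0$.

The proof has three stages. We split any event computable in small memory into pieces, each consisting of a few fixed documents and a *regular* part. We then show that regular parts carry almost no evidence about any small set of words. Finally, we observe that fixed documents can only give evidence that words share a topic.

### 4.1 The hard instances

Let $n$ be the largest even number at most $V-K+2$. Let $\sigma$ be uniform on the *slice* $\{\sigma\in\{\pm1\}^n:\sum_v\sigma_v=0\}$, and set
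$$\Phi_{1v}=\frac{1+\sqrt\gamma\,\sigma_v}{n},\qquad\Phi_{2v}=\frac{1-\sqrt\gamma\,\sigma_v}{n}\qquad(v\in[n]).$$
Each remaining topic puts all its mass on its own reserved word. The eigenvalues of $G$ are $1$ and $\gamma$.

The ratio $\theta_1/(\theta_1+\theta_2)$ is independent of $(\theta_3,\dots,\theta_K)$. A document is therefore a two-topic document in which independent coins overwrite some tokens with reserved words. We give these coins to the algorithm and analyze the two-topic model.

A document $x\in[n]^L$ then has probability $n^{-L}(1+\phi_\sigma(x))$, where
$$\phi_\sigma(x)=\sum_{\emptyset\ne I\subseteq[L]}c_I\prod_{i\in I}\sigma_{x_i},\qquad c_I=\gamma^{|I|/2}\,\mathbb E(\theta_1-\theta_2)^{|I|}.$$
By symmetry $c_I=0$ when $|I|$ is odd, so every $c_I$ is nonnegative. Put $a=2L\sqrt\gamma$, so that $\sum_Ic_I\le a^2/4$. Let $\bar\phi$ be the average of $\phi_\sigma$ over the slice, and define
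$$q=n^{-L}(1+\bar\phi),\qquad \psi_\sigma=\frac{\phi_\sigma-\bar\phi}{a(1+\bar\phi)}.$$
Then $|\psi_\sigma|\le a$ and $\mathbb E_q\psi_\sigma=0$. Moreover,

$$1+\psi_\sigma(x)\text{ is a polynomial in }\sigma_{x_1},\dots,\sigma_{x_L}\text{ with nonnegative coefficients.}\tag{4}$$

The law of a document equals $(1-a)q+a\,q(1+\psi_\sigma)$. We may thus give each document a hidden *mark* $\omega\sim\mathrm{Bernoulli}(a)$, drawing unmarked documents from $q$ and marked ones from $q(1+\psi_\sigma)$. Let $P_\sigma$ be the law of the resulting stream of pairs $(x_t,\omega_t)$. Let $Q$ be the law with the same marks and with all documents drawn from $q$.

A *pinning* $\pi$ fixes $\sigma$ on a set $U$, always of size at most $n/4$. We write $P^\pi$ for the average of $P_\sigma$ over the points of the slice that agree with $\pi$. By the standard lower bound on binomial probabilities, the density of the unpinned coordinates with respect to the uniform measure on their cube is at most
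$$(n+1)\exp(2|U|^2/n).\tag{5}$$

For a law $\mu$ on the slice, put $\Gamma_\mu=\mathbb E_\mu\psi_\sigma$. This function describes what someone who believes $\mu$ can predict about the next marked document. Its norms are taken with respect to $q$.

**Lemma 4.1.** *Suppose $\mu$ is pinned on $U$, and the density $\rho$ of its other coordinates satisfies $\mathbb E\rho^2\le e^d$, where $d\ge\ln(n+1)$. Then $\Gamma_\mu=\Gamma'+\Gamma''$ with*
$$\|\Gamma'\|_1=O(|U|^2/n^2),\qquad\|\Gamma''\|_2^2=O\big((|U|+d)\,d/n^2\big).$$
*Moreover, $\|\Gamma_\mu\|_2^2=O((|U|+d)^2/n^2)$.*

*Proof.* We may assume $Ld\le n$, since $\Gamma_\mu$ is bounded. As $q$ is within a factor $2$ of uniform, we may compute with uniform $x$.

For $|I|$ even, let $N_I(x)$ be the set of words occurring an odd number of times among $(x_i)_{i\in I}$. This set has even size. Terms with $N_I=\emptyset$ cancel in $\phi_\sigma-\bar\phi$. Assign to $\Gamma'$ the terms of $\mathbb E_\mu\phi_\sigma$ with $\emptyset\neq N_I\subseteq U$. They are bounded, and they vanish unless two tokens lie in $U$. This bounds both $\|\Gamma'\|_1$ and $\|\Gamma'\|_2^2$ by $O(|U|^2/n^2)$.

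Each other term has absolute value $c_I|\hat\rho(N)|$, where $N=N_I\setminus U\neq\emptyset$ and $\hat\rho$ is the Fourier transform. A given $N$ arises with probability at most $(L/n)^{|N|}$. If $|N|=1$, then $N_I$ also meets $U$, and the probability is at most $L^2|U|/n^2$.

The Bonami–Beckner inequality (O'Donnell, 2014) states that $\sum_N\delta^{|N|}\hat\rho(N)^2\le\|\rho\|_{1+\delta}^2$ for $0\le\delta\le1$. By Jensen's inequality, $\mathbb E\rho^{1+\delta}\le(\mathbb E\rho^2)^\delta$. Taking $\delta=1/d$ gives $\sum_Nd^{-|N|}\hat\rho(N)^2\le e^2$. Thus, for each $I$, these terms have mean square at most $c_I^2e^2L^2(|U|d+d^2)/n^2$.

By (5), the remaining terms of $\bar\phi$ obey the same estimate with $U=\emptyset$. The triangle inequality completes the proof. ∎

A *program* is a layered deterministic automaton that reads the pairs $(x_t,\omega_t)$ once, passing through states $M_0,M_1,\dots$. It has an absorbing dead state, which is not counted in its width. We identify a program with the event $B$ that it accepts. A *$(D,S)$-program* has length at most $D$ and width at most $e^S$. We always take integers $D\ge n$ and $S\ge3\ln n$, and write
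$$\Delta=S\sqrt D/n,\qquad\Lambda=n^a\ln n,\qquad\lambda=\lceil4(L+3)\ln n\rceil .$$

Fix a $(D,S)$-program and a pinning $\pi$ of size at most $S$. Call a live state $u$ *heavy* if it is reached with $P^\pi$-probability at least $e^{-4S}$. For heavy $u$, let $\Gamma_u=\Gamma_\mu$, where $\mu$ is the posterior of $\sigma$ given that $u$ is reached. For all other states let $\Gamma_u=0$. By (5) and Lemma 4.1,
$$\|\Gamma_u\|_2^2=O(S^2/n^2).\tag{6}$$
Put $Z_t=\omega_t\Gamma_{M_{t-1}}(x_t)$.

**Lemma 4.2.** *If $D\le n^2$, then*
$$\Big|P^\pi(B)-\mathbb E_Q\Big[1_B\prod_t(1+Z_t)\Big]\Big|\le e^{-2S},\tag{7}$$
$$P^\pi(B)\le Q(B)^{1-1/\lambda}\exp(\Lambda^{O(1)}\Delta^2)+e^{-2S}.\tag{8}$$

*Proof.* Under $P^\pi$, given only the current state, the next input has density $1+\omega\Gamma_\mu(x)$ with respect to $Q$, where $\mu$ is the posterior at that state. By induction on $t$, the Markov chain with these transitions gives each $M_t$ the same law as $P^\pi$ does. This chain visits a live state that is not heavy with probability at most $De^Se^{-4S}\le e^{-2S}$. Changing its transitions at such states gives (7).

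Under $Q$, each $Z_t$ has conditional mean zero and $|Z_t|\le a$. By Taylor's theorem and (6), the conditional mean of $(1+Z_t)^\lambda$ is at most $1+O(\lambda^2(1+a)^\lambda S^2/n^2)$. Since $\lambda^2(1+a)^\lambda\le\Lambda^{O(1)}$, Hölder's inequality gives (8). ∎

### 4.2 Splitting a program

A program is *admissible* if, from each state, a marked document leads either to the same state as its unmarked copy or to the dead state. We write $u\cdot x$ for the unmarked transition. Programs that ignore marks are admissible.

Let $h_t(u)$ be the $Q$-probability of accepting from state $u$ in layer $t$. Conditioning $Q$ on acceptance multiplies the probability of a transition from $u$ to $u'$ by the *tilt*
$$\eta_t=h_t(u')/h_{t-1}(u).$$
On every accepting path, $\prod_t\eta_t=1/Q(B)$. Set
$$b=\frac1{e^3a}\ge2,\qquad R=4n^{4(L+4)/b}\le\Lambda^{O(1)}.$$
An admissible program is *regular* if every marked transition out of a state with $h>0$ has tilt at most $2R$. Unmarked transitions are unrestricted, because unmarked documents do not depend on $\sigma$.

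Call $(D,S)$ *small* if $DS\le n^2/\Lambda^{C_1}$, for a sufficiently large constant $C_1$. Equivalently, $\Delta^2\le S/\Lambda^{C_1}$.

**Lemma 4.3.** *Let $(D,S)$ be small. Every admissible $(D,S)$-program $B$ can be partitioned into pieces and a remainder with the following properties.*

1. *The remainder has $P^\pi$-probability at most $e^{-S}$, for every pinning of size at most $S$.*
2. *Each piece $B_F$ satisfies*
$$P_\sigma(B_F)=Q(B_F)\,c_F(\sigma)\,g_F(\sigma).$$
*Here $c_F$ is a product of at most $S$ factors $1+\psi_\sigma(x)$. Also $g_F(\sigma)=P_\sigma(B'_F)/Q(B'_F)$ for a regular $(D,S)$-program $B'_F$ with $Q(B_F')\ge e^{-\lambda S}$.*

*Proof.* We ask one question about each document, moving backward in time. The questions refer to the trajectory $M_t=M_{t-1}\cdot x_t$, which ignores marks and agrees with the true trajectory on $B$.

Suppose the answers after time $t$ are fixed. Let $h_t(u)$ be the $Q$-probability, starting from $u$, of accepting and producing those answers. Put $\bar h(u)=\mathbb E_{x\sim q}h_t(u\cdot x)$, and call $(u,x)$ *steep* if $h_t(u\cdot x)>R\,\bar h(u)$. If $(M_{t-1},x_t)$ is steep and $\omega_t=1$, the answer at time $t$ is $x_t$. Otherwise the answer is blank. Let $F$ be the set of nonblank answers with their times, and let $B_F$ be the part of $B$ with these answers. Each $B_F$ is a program on the same states.

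*Regularity.* A blank answer removes only marked transitions, so
$$(1-a)\bar h(u)\le h_{t-1}(u)\le\bar h(u).$$
At a blank step, therefore, surviving marked transitions have tilt at most $2R$, and steep unmarked transitions have tilt greater than $R$. Answers at earlier times do not change these tilts.

At a nonblank step the input is fixed. We factor out its probability $aq(x)(1+\psi_\sigma(x))$ and absorb its transition into the preceding step, or into the start state. This leaves a regular program $B_F'$ with $Q(B_F')\ge Q(B_F)$, and gives the stated factorization.

*Few answers are nonblank.* Let $N$ be the number of steep times. Condition on the documents and reveal the marks backward. Whether time $t$ is steep is settled before $\omega_t$ is revealed. Hence
$$Q(|F|=k,\ N\le bk)\le\binom{\lfloor bk\rfloor}{k}a^k\le(eba)^k=e^{-2k}.$$

Now fix $F$ with $|F|=k$, and let $\eta_t$ be the tilts of $B_F$. For every $\eta\ge0$,
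$$\sqrt\eta\,\big(\sqrt R/2\big)^{1[\eta>R]}\le\frac{1+\eta}2.$$
Each $\eta_t$ has conditional $Q$-mean one, so the product over $t$ of the left sides has $Q$-mean at most one. On $B_F\cap\{N>bk\}$, this product is at least $(\sqrt R/2)^{(b-1)k}\ge n^{(L+4)k}$. That event therefore has probability at most $n^{-(L+4)k}$.

There are at most $n^{(L+3)k}$ sets $F$ of size at most $k$. Consequently
$$Q(B\cap\{|F|>S\})\le\sum_{k>S}(e^{-2k}+n^{-k})\le e^{-2S}.$$

*The remainder.* It consists of $B\cap\{|F|>S\}$ together with those pieces having $|F|\le S$ and $Q(B_F)<e^{-\lambda S}$. Group the first part by its last $S+1$ nonblank answers. The remainder is then a disjoint union of at most $n^{(L+3)(S+1)}\le e^{\lambda S/2}$ programs $B_i$, of total $Q$-mass at most $2e^{-2S}$. By Hölder's inequality,
$$\sum_iQ(B_i)^{1-1/\lambda}\le e^{S/2}(2e^{-2S})^{1-1/\lambda}\le2e^{-1.4S}.$$
Apply (8) to each $B_i$, with $\lambda S$ in place of $S$. By smallness, its exponential factor is at most $e^{S/10}$. The remainder thus has $P^\pi$-mass at most $2e^{-1.3S}+e^{-3\lambda S/2}\le e^{-S}$. ∎

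### 4.3 Regular programs carry little evidence

Using only (6), the argument below would bound the evidence in a regular program by about $\Delta\sqrt S$, and would give the wrong exponent. To remove the factor $\sqrt S$ we need a finer description of posteriors. Let $C_2$ be a large constant, and let $C_0$ be a constant chosen last. Implicit constants in the next two lemmas do not depend on $C_0$.

> **Property $\mathcal P(D,S)$.** Let $B$ be an admissible $(D,S)$-program, and let $\pi$ be a pinning of size at most $S$ with $P^\pi(B)\ge e^{-S}$. Then the posterior $\mu$ of $\sigma$ given $B$ satisfies $\Gamma_\mu=\Gamma'+\Gamma''$, where
> $$\|\Gamma'\|_1\le C_2S^2/n^2,\qquad\|\Gamma''\|_2^2\le\Lambda^{C_0}(1+\Delta^2)\,S/n^2.$$

This property controls regular programs, and control of regular programs in turn improves the property. We begin with the first implication.

**Lemma 4.4.** *Suppose $(D,S)$ is small and $\mathcal P(D,4S)$ holds. For every regular $(D,S)$-program $B$ with $Q(B)\ge e^{-S}$, and every pinning of size at most $S$,*
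$$\Big|\ln\frac{P^\pi(B)}{Q(B)}\Big|\le\min\big\{S,\ \Lambda^{C_0/2+O(1)}(\Delta+\Delta^2)\big\}.$$

*Proof.* The event of reaching a heavy state is an admissible program. So, using either $\mathcal P(D,4S)$ or (6), each $\Gamma_u$ splits with $\|\Gamma'\|_1=O(S^2/n^2)$ and $\|\Gamma''\|_2^2=O(Sd/n^2)$, where
$$d=\min\{S,\ \Lambda^{C_0}(1+\Delta^2)\}.$$

Write $\mathbb E_B$ for expectation under $Q(\cdot\mid B)$. Let
$$H_t=1-\mathbb E_Q[\sqrt{\eta_t}\mid M_{t-1}]=\tfrac12\,\mathbb E_Q[(\sqrt{\eta_t}-1)^2\mid M_{t-1}].$$
Under $Q(\cdot\mid B)$, the conditional mean of $\eta_t^{-1/2}$ given the past is $1-H_t\le e^{-H_t}$. Since $\prod_t\eta_t=1/Q(B)$, this yields
$$\mathbb E_B\exp\Big(\sum_tH_t\Big)\le Q(B)^{-1/2}\le e^{S/2}.\tag{9}$$

The variable $Z_t$ vanishes on unmarked inputs and has conditional $Q$-mean zero. On marked inputs, regularity gives both $|\eta_t-1|\le2R$ and $|\eta_t-1|\le2\sqrt R\,|\sqrt{\eta_t}-1|$. Use the first bound against $\Gamma'$, and the second with Cauchy–Schwarz against $\Gamma''$:
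$$\big|\mathbb E_B[Z_t\mid\text{past}]\big|=\big|\mathbb E_Q[(\eta_t-1)Z_t\mid\text{past}]\big|=O\Big(\frac{RS^2}{n^2}+\frac{\sqrt{RH_tSd}}n\Big).$$
Also $\mathbb E_B[Z_t^2\mid\text{past}]=O(RS^2/n^2)$, by regularity and (6).

Put $\tau=\Delta\sqrt d/S$, which is at most $1/2$ by smallness. The arithmetic–geometric mean inequality gives
$$\big|\mathbb E_B[Z_t\mid\text{past}]\big|+\mathbb E_B[Z_t^2\mid\text{past}]\le\tau H_t+\beta,\qquad\beta=O\Big(\frac{RS^2}{n^2}+\frac{RSd}{\tau n^2}\Big).$$

Let $\Pi=\prod_t(1+Z_t)$. By Jensen's inequality, the bound $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and (9),
$$\ln\mathbb E_B\Pi\ge-D\beta-\tau S/2.$$
For the other direction, successive conditioning gives $\mathbb E_B[\Pi^2e^{-2\tau\sum_tH_t}]\le e^{2D\beta}$. Cauchy–Schwarz and (9) then give
$$\ln\mathbb E_B\Pi\le D\beta+\tau S/2.$$

Thus $|\ln\mathbb E_B\Pi|=O(R(\Delta^2+\Delta\sqrt d))$. This is at most $S/2$, by smallness and $d\le S$. By (7), the ratio $P^\pi(B)/Q(B)$ differs from $\mathbb E_B\Pi$ by at most $e^{-S}$. That is a relative error of at most $e^{-S/2}\le\Delta^2$, and the claim follows. ∎

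The exponent $C_0$ has been halved. This lets us close an induction.

**Lemma 4.5.** *If $C_0$ is large enough, then $\mathcal P(D,S)$ holds for all $D\ge n$ and $S\ge3\ln n$.*

*Proof.* We use downward induction on $DS$. Put $S'=4\lambda S$.

If $(2D,S')$ is not small, then $S\le\Lambda^{O(1)}\Delta^2$. Lemma 4.1 and (5) give $\|\Gamma_\mu\|_2^2=O(S^2/n^2)$, so the property holds with $\Gamma'=0$. This covers all sufficiently large values of $DS$.

Suppose instead that $(2D,S')$ is small. By induction, $\mathcal P(2D,4S')$ holds. Split $B$ by Lemma 4.3, with $2S$ in place of $S$. The remainder has posterior weight at most $e^{-S}\le n^{-3}$, and we assign its contribution to $\Gamma'$.

On a piece $B_F$, condition further on the at most $2LS$ coordinates that appear in $c_F$. This extends $\pi$ to a pinning $\pi'$ under which $c_F$ is constant. Apart from the remainder, $\mu$ is therefore a mixture of laws obtained by reweighting a $\pi'$-pinned slice by $g_F$.

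The square $g_F^2$ is the likelihood ratio of the program that runs $B'_F$ twice in succession, on fresh documents. That program is also regular. It has length at most $2D$ and $Q$-probability at least $e^{-S'}$. So Lemma 4.4 at $(2D,S')$ applies to both programs, and
$$|\ln\mathbb E^{\pi'}g_F|,\ \ |\ln\mathbb E^{\pi'}g_F^2|\ \le\ \delta:=\min\{S',\ \Lambda^{C_0/2+O(1)}(1+\Delta^2)\}.$$
By (5), each law in the mixture satisfies the hypothesis of Lemma 4.1 with
$$|U|\le(2L+1)S,\qquad d=3\delta+\ln(n+1)+O(S^2/n).$$
Here $d=O(S')$. Since $S^2/n\le\Delta^2$, we also have $d\le\Lambda^{C_0/2+O(1)}(1+\Delta^2)$.

Averaging the resulting splittings over the mixture gives $\|\Gamma'\|_1\le C_2S^2/n^2$, with $C_2$ depending only on $L$, and
$$\|\Gamma''\|_2^2\le\Lambda^{C_0/2+O(1)}(1+\Delta^2)\,S/n^2.$$
For large $C_0$ the exponent is at most $C_0$. ∎

### 4.4 The lower bound

We can now bound what a multi-pass algorithm learns about the query words.

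**Theorem 4.6.** *Let $D\ge n$, and let $W\subseteq[n]$ have size $m\le n/4$. Fix the coins of an algorithm with $T$ passes and $s$ bits, and let $o$ be the list of its states at the ends of the passes. With $S=Ts+m+\lceil3\ln n\rceil$ and $\Delta=S\sqrt D/n$,*
$$\sum_o\ \max_{w\in\{\pm1\}^W}\Pr(o\mid\sigma_W=w)\ \le\ \exp\big(\Lambda^{O(1)}(\Delta+\Delta^2)\big).$$

*Proof.* If $(D,\lambda S)$ is not small, then $m\le S\le\Lambda^{O(1)}\Delta^2$, and the trivial bound $2^m$ suffices. So assume that it is small.

The event of observing $o$ is an admissible program of width $2^{Ts}$. This program runs all the passes side by side, from the starting states that $o$ specifies, and checks their final states. The notes on a document can be recomputed from that document and the $T$ incoming states, so they need no storage.

Split this program by Lemma 4.3. For a piece $B_F$, let $U$ consist of $W$ and the words appearing in $c_F$. Put $\delta=\Lambda^{O(1)}(\Delta+\Delta^2)$. By Lemmas 4.4 and 4.5, $\mathbb E[g_F\mid\sigma_U]=e^{\pm\delta}$ for every value of $\sigma_U$.

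Given $\sigma_W$, the signs on $U\setminus W$ are sampled without replacement. Their law is thus pointwise within a factor $e^{O(S^2/n)}\le e^\delta$ of uniform. Hence
$$\Pr(B_F\mid\sigma_W=w)=e^{\pm2\delta}\,Q(B_F)\,\bar c_F(w),$$
where $\bar c_F(w)$ is the average of $c_F$ over independent uniform signs outside $W$.

By (4), $\bar c_F$ is a polynomial with nonnegative coefficients. It is therefore largest at $w=\mathbf 1$. Summing over the pieces gives the one-sided inequality
$$\Pr(o\mid\sigma_W=w)\le e^{4\delta}\Pr(o\mid\sigma_W=\mathbf 1)+e^{-S}\qquad\text{for every }w.$$
Summing over $o$ gives at most $e^{4\delta}+2^{Ts}e^{-S}\le e^{4\delta}+n^{-3}$. ∎

This yields our main result.

**Theorem 4.7.** *Fix $K\ge2$, $L\ge2$ and $\alpha>0$. There are constants $\gamma_0,C>0$ such that the following holds for all large $V$. Let $D\ge V$, $2\le m\le V/8$, $\gamma\le\gamma_0$ and $\epsilon<\sqrt\gamma/2$. Every algorithm that solves the $(m,\gamma,\epsilon)$ profile problem with $T$ passes and $s$ bits, even with unlimited notes, satisfies*
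$$s\ge\frac m5\qquad\text{and}\qquad Ts\ge\frac{V\sqrt{m/D}}{(V^{\sqrt\gamma}\ln V)^C}.$$

*Proof.* Query any $m$ words of $[n]$. Each has frequency $2/(Kn)\ge\epsilon/V$. Two of their profiles are equal if the signs agree, and are at $\ell_1$-distance $2\sqrt\gamma$ otherwise. A correct output thus determines $\sigma_W$ up to a global sign. Guessing that sign, we recover $\sigma_W$ with probability at least $3/8$, whatever its value.

For some fixing of the coins, the sum in Theorem 4.6 is therefore at least $\frac38 2^m\ge e^{m/5}$. For these coins, the number of distinct guesses is also at least $e^{m/5}$, so $s\ge m/5$.

Theorem 4.6 now forces $\Delta\ge\sqrt m/\Lambda^{O(1)}$. Since $S=O(Ts+\ln n)$, the second bound follows. ∎

Take $L\ge3$, $\gamma=\epsilon=1/\ln^2V$ and $D\ge V^{1+\delta}$. Theorems 3.1 and 4.7 then show that the optimal memory is $m+V\sqrt{m/D}$ up to polylogarithmic factors, whether one pass or polylogarithmically many are allowed. We give two applications.

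**Example 1: Sketched samplers.** A sweep of the sampler of Tassarotti et al. carries its sketches and topic totals from one document to the next, and keeps topic counts with each document. The former are shared memory and the latter are notes. Theorem 4.7 thus applies to this sampler, and to any variant with a different sketch, counter or update rule. Accurate profiles for a constant fraction of the vocabulary need $\Omega(V)$ bits. Accurate profiles for just two words after $T$ sweeps need $V/(T\sqrt D)$ bits, up to the factor in the theorem.

**Example 2: Posterior sampling.** Fix $K$, $\alpha$, $L\ge3$ and $\epsilon$, and let $D\ge V^{1+\delta}$. Give the topics independent $\mathrm{Dirichlet}(\beta)$ priors, with $\beta$ fixed, and let one further document from the model be supplied in advance. Then one pass and $(1+V/\sqrt D)\operatorname{polylog}V$ bits suffice to sample its labels within expected total variation $\epsilon$ of the exact Bayesian posterior.

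To see this, write each topic as a normalized vector of Gamma variables. By the law of large numbers, $G$ converges in probability to $(I+\beta\mathbf 1\mathbf 1^\top)/(K\beta+1)$, so Theorem 3.1 applies with constant $\gamma$. Estimate the profiles of the document's words to a small constant accuracy, and project them onto the simplex. Then sample from (1) and relabel the topics uniformly at random.

The normalizer in (1) is at least $\min_z\Pr(z)>0$, so (1) is Lipschitz in the profiles. The output law is thus close, in expectation, to the symmetrization of (1). Because the prior is exchangeable over topics, the exact posterior is the conditional expectation of this symmetrization given the data. Convexity of total variation gives the claim.

Conversely, on the instances of §4.1, consider a two-word document $(u,v)$. By (1), its labels agree with probability $(\alpha+1)y/(\alpha+y)$, where $y=(1+\gamma\sigma_u\sigma_v)/2$. Suppose a sampler matches (1), up to relabeling, within a small constant multiple of $\gamma$ in total variation. Then the sum in Theorem 4.6 is at least $1+\Omega(\gamma)$. For $\gamma=1/\ln^2V$, this forces $Ts\ge V/(\sqrt D\operatorname{polylog}V)$.

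## 5 Conclusion

Inference in LDA does not require the whole table of counts, and the possible saving is governed by the quantity $m+V\sqrt{m/D}$. With slightly more than linear data, one document can be labeled in about $\sqrt V$ bits. Polylogarithmic memory and passes suffice in the worst case only when the data are nearly quadratic in $V$. Making $T$ passes saves at most a factor of about $T$.

Our lower bound is a worst-case statement over topic matrices. It is tight up to logarithms for weakly separated topics, and loses a factor $V^{O(\sqrt\gamma)}$ for constant $\gamma$. We leave open whether it holds for strongly separated topics or on average over a Dirichlet prior, as well as the sharp dependence on $K$ and $L$.
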